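# A depth hierarchy for norm-bounded ReLU networks from action-state entropy duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier studies have shown that, when ReLU networks of unrestricted width are charged for the size of their weights, a second hidden layer can lower the cost of a function by an unbounded factor. Whether further layers keep lowering it is a question that goes back to Neyshabur, Tomioka and Srebro (2015). The usual oscillating examples do not answer it, because on the line depth changes the cost only by a constant. Here we show that in the plane every additional layer can lower the cost by an unbounded factor. This holds for weight decay, for the path norm, and for every $\ell_{p,q}$ group norm with $1/p+1/q\ge1$. We read the group norm as the dual function of a Markov decision problem with action and state entropies, and determine, up to constants, the cost of an explicit classification problem at every depth. It follows that the associated function spaces are strictly nested. In dimension one, or when $1/p+1/q<1$, they all coincide.

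## 1 Introduction

The number of neurons says little about the complexity of an overparametrized network. Generalization can instead be controlled by the magnitude of the weights [1–4]. This has led to the study of the representation cost of a function, the smallest weight norm with which a network of any width can compute it. The functions of finite cost are well understood for one hidden layer [5, 6]. For deeper networks they form the tree-like spaces [7], the deep variation spaces [8] and the native spaces of weight decay [9].

A common family of costs, and the one studied here, is given by the group norms of Neyshabur, Tomioka and Srebro [2]. These take an $\ell_p$ norm over the weights entering each unit and an $\ell_q$ norm over units. Weight decay is the case $p=q=2$, and the path norm corresponds to $p=1$, $q=\infty$. Those authors showed that capacity is independent of width when $1/p+1/q\ge1$. They asked whether there are functions whose cost keeps falling as depth grows, and noted a connection with old problems in circuit complexity.

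Much is known when the resource is width [10–12], including separations between adjacent depths [12–14]. These results do not carry over to norms. A deep network computes a sawtooth with few neurons, but in one dimension it saves only a constant factor in path norm [8]. Separations in norm are known between one and two hidden layers, both for exact representation [6] and for approximation and learning in high dimension [15]. To our knowledge, no published result separates any later pair of depths in norm, and it has not been known whether in a fixed dimension the spaces stop growing.

We show that they never stop growing, already in dimension two. Our starting point is the dual function of Grytskyy, Ramírez-Ruiz and Moreno-Bote [16] for reward maximization with a mixture of action and state entropies. We first observe that it is the logarithm of a group norm, with entropy weights $1/p$ and $1/q$. Its primal form reduces every group norm to a sum over paths at temperature $1/p+1/q$. We then build a self-similar data set and find the order of this sum at every depth. The upper bound folds the plane, in the spirit of [10, 17]. The lower bound restricts the network to smaller and smaller cells. Removing layers by restriction is a familiar idea in size lower bounds [13, 18], but with unrestricted width no cell need make a whole layer affine. We instead track the path weight carried by the units that remain nonlinear. We end with the consequences for function spaces and with the cases in which the hierarchy collapses.

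## 2 Results

### 2.1 ReLU networks as Markov decision problems with action and state entropies

A network of depth $d\ge2$ on $[-1,1]^D$ computes

$$f_W(x)=W_d\,\sigma\big(W_{d-1}\cdots\sigma(W_1(x,1))\big),\qquad \sigma(t)=\max(t,0).$$

The output is scalar, and the widths are finite but unrestricted. Fix $p,q\in[1,\infty]$, and let $\|W_l\|_{p,q}$ be the $\ell_q$ norm of the $\ell_p$ norms of the rows of $W_l$. The cost of the network is [2]

$$\gamma(W)=\prod_{l=1}^d\|W_l\|_{p,q}.$$

The layers can be rescaled to have equal norms without changing $f_W$ or $\gamma$. For $p=q=2$ the sum of squared weights is then $d\,\gamma^{2/d}$, so $\gamma$ is the form of weight decay that scales linearly with the function.

The representation cost of a continuous function is

$$\gamma_d(f)=\lim_{\epsilon\to0^+}\inf\{\gamma(W): W\text{ has depth }d,\ \|f_W-f\|_\infty\le\epsilon\}.$$

Let $\mathcal F_d$ be the space of functions with $\gamma_d(f)<\infty$. The identity $f=\sigma(f)-\sigma(-f)$ adds a layer and multiplies the cost by at most $4$. Hence $\mathcal F_d\subseteq\mathcal F_{d+1}$.

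Now consider an agent that walks from the output to an input. Its states are the units. At a unit $s$ of layer $l$, an action is a unit $a$ of layer $l-1$ with $W_l(s,a)\ne0$. This unit becomes the next state, and the reward is $r(s,a)=\log|W_l(s,a)|$. With $\alpha=1/p$ and $\beta=1/q$,

$$\log\|W_l\|_{p,q}=\beta\log\sum_s\Big(\sum_a e^{r(s,a)/\alpha}\Big)^{\alpha/\beta},\tag{1}$$

where $\alpha=0$ and $\beta=0$ are read as limits.

This is the dual function of [16], for the states of one layer and at zero value function. Other value functions correspond to the rescaling symmetry of the ReLU. Indeed, multiplying the outgoing weights of each hidden unit $s$ by $e^{V(s)}$ and its incoming weights by $e^{-V(s)}$ preserves $f_W$, and replaces $r$ by the advantage $r(s,a)+V(a)-V(s)$.

For a random path $(S_d,\dots,S_0)$ of the agent, the corresponding primal objective is

$$R=\sum_{l=1}^d\Big(\mathbb E\,r(S_l,S_{l-1})+\alpha H(S_{l-1}\mid S_l)+\beta H(S_l)\Big),$$

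where $H$ denotes entropy. We need only weak duality,

$$R\le\log\gamma(W).\tag{2}$$

It follows from Gibbs' inequality $\mathbb E\,\xi(Z)+cH(Z)\le c\log\sum_z e^{\xi(z)/c}$. In each layer, apply it first to the action given the state, with $c=\alpha$, and then to the state, with $c=\beta$. The result is the right-hand side of Eq. (1).

### 2.2 The cost dominates a sum over paths

Assume $\alpha+\beta>0$, and put

$$\nu=\alpha+\beta,\qquad\theta=1/\nu .$$

Let $\Pi(v,u)$ be the sum, over directed paths from unit $u$ to unit $v$, of the product of $|w|^\theta$ along the path, with $\Pi(v,v)=1$. Writing $o$ for the output unit, define

$$\Phi=\sum_{i=1}^D\Pi(o,x_i).$$

Paths from the constant input are not counted.

**Theorem 2.1.** *Every network satisfies $\gamma(W)\ge D^{-\beta}\,\Phi^{\nu}$.*

To prove this, assume $\Phi>0$ and give each counted path the probability $\Phi^{-1}\prod|w|^\theta$. This law is Markov, so its entropy is

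$$\sum_l H(S_{l-1}\mid S_l)=\log\Phi-\theta\sum_l\mathbb E\,r(S_l,S_{l-1}).$$

Also $H(S_d)=0$ and $H(S_{l-1})=H(S_{l-1}\mid S_l)+I(S_{l-1};S_l)$, where $I$ is mutual information. Substitution gives

$$R=\nu\log\Phi+\beta\sum_{l=1}^d I(S_{l-1};S_l)-\beta H(S_0).\tag{3}$$

Since $I\ge0$ and $H(S_0)\le\log D$, the theorem follows from Eq. (2).

The case $q=\infty$ appears in [2], and the Markov chain with $\theta=1$ is used in [4]. The inequality can also be derived from Hölder's inequality. Eq. (3) shows in addition what is discarded, namely the information between consecutive layers.

Until Sec. 2.8 we take $D=2$ and $\nu\ge1$. Then $1/2\le\theta\le1$, and $t\mapsto|t|^\theta$ is subadditive. If $g_v$ is the preactivation of unit $v$, with $g_o=f_W$, induction over layers gives

$$\operatorname{Lip}(g_v)^\theta\le\sum_i\Pi(v,x_i),\qquad\operatorname{Lip}(f_W)\le\Phi^\nu\le2\gamma(W).\tag{4}$$

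### 2.3 A self-similar data set

Below, $c$ and $C$ are positive absolute constants that may change between lines. Subscripts indicate any further dependence. Let $K$ be an integer larger than a suitable absolute constant $K_0$, and set

$$m=K^8,\qquad\lambda=K^{-4},\qquad\tau=m^{-\nu},\qquad\rho=\tau/K,\qquad\delta=\rho/(4m).$$

Note that $\tau\le K^{-8}$ and $m\tau^\theta=1$. The index set

$$\mathcal I=\{2Kb+a:\ a,b\in\mathbb Z,\ 0\le a<K,\ 0\le b<m/K\}$$

has $m$ elements, arranged in separated runs of length $K$. A *block* is a product of two runs. Writing $\bar i=i\bmod K$, define the distorted grid

$$\omega_{ij}=\big(i+\tau\bar j^{\,2},\ \eta_j+\tau\bar i^{\,2}\big),\qquad\eta_j=j+\lambda\bar j^{\,2},\qquad i,j\in\mathcal I .$$

The $\tau$ terms bend the rows and columns. The $\lambda$ term destroys the remaining alignments within a block.

Let $Q_0=[-1,1]^2$ and $F_{ij}(z)=(\omega_{ij}+\rho z)/(4m)$. A *cell of level $k$* is the image of $Q_0$ under a composition of $k$ of these maps. It is a square of half-side $\delta^k$, and it contains $m^2$ disjoint cells of level $k+1$, its *children*.

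Fix $L\ge1$. The data set $X_{L,K}$ has two points in each cell of level $L$. The midpoint of the right side has label $+1$, and the midpoint of the left side has label $-1$. There are $n=2K^{16L}$ points. A function *separates* the data if $yf(x)\ge1$ for every labelled point $(x,y)$. Let $M_d$ be the infimum of $\gamma(W)$ over separating networks of depth $d$.

We describe a cell in *grid units* by identifying it with $[-4m,4m]^2$. Its children are then the squares $\omega_{ij}+[-\rho,\rho]^2$.

A *polygon* is a continuous piecewise affine map from a compact interval to $\mathbb R$ or $\mathbb R^2$. If its successive velocities are $\kappa_1,\kappa_2,\dots$, its variation is

$$T=|\kappa_1|^\theta+\sum_h|\kappa_{h+1}-\kappa_h|^\theta .$$

We call the terms of the sum *jump terms*. By subadditivity, $|\kappa_h-\kappa_{h'}|^\theta$ is at most the sum of the jump terms between pieces $h$ and $h'$, and $|\kappa_h|^\theta\le T$.

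The following facts hold in grid units (Appendix A).

- **(G1)** The children have $mK$ distinct projections on each axis, and distinct projections are disjoint. Children in different blocks are at distance at least $K$.
- **(G2)** If $z_1,z_2,z_3$ lie in three different children of one block, then
$$|\det(z_2-z_1,\,z_3-z_2)|\ge\tfrac{\tau}{8}\,|z_2-z_1|\,|z_3-z_2|.$$
- **(G3)** Choose one point in each child of a row (fixed $j$). Some polygon $\Gamma$ in the cell visits these points in order, at times at least $1$ apart, has all velocities within $1/8$ of $(1,0)$, and has $T(\Gamma)\le C$. The same holds for a column, with $(0,1)$ in place of $(1,0)$.

### 2.4 Folding networks

We first construct a map $\Psi_k$, computed by one hidden layer, that translates every cell of level $k$ to the origin.

For $k=1$, work in grid units and define four functions of one variable by

$$u_1(t)=t-i,\qquad u_2(t)=-\tau\bar i^{\,2}\qquad\text{when }|t-i|\le1/8,$$

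$$v_1(t)=-\tau\bar j^{\,2},\qquad v_2(t)=t-\eta_j\qquad\text{when }|t-\eta_j|\le1/8.$$

Let each function return linearly to zero at distance $1/4$ from $i$ or $\eta_j$, and vanish elsewhere. Each is $1$-Lipschitz and has at most $4m$ breakpoints. On the child $(i,j)$,

$$\big(u_1(y_1)+v_1(y_2),\ u_2(y_1)+v_2(y_2)\big)=y-\omega_{ij}.$$

Shrinking arguments and values by the factor $4m$ gives $\Psi_1$. Its four component functions are supported in $[-1,1]$, and $\Psi_1(0)=0$.

By (G1), the cells of level $k-1$ have $(mK)^{k-1}$ distinct projections on each axis, and these are disjoint. On each projection place a copy of the corresponding component functions, with argument and value scaled by $\delta^{k-1}$. This gives $\Psi_k$. Its component functions are $1$-Lipschitz and have at most $4m(mK)^{k-1}$ breakpoints. Each is a sum of terms $c_t\,\sigma(\cdot-t)$ over its breakpoints, with $|c_t|\le2$ and $|t|\le1$.

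Let $2\le d\le L+1$ and $k=L+2-d$. Apply $\Psi_k$, followed by the maps $x\mapsto\delta^j\Psi_1(x/\delta^j)$ for $j=k,\dots,L-1$. This uses $d-1$ hidden layers and sends a data point with label $y$ to $(\delta^Ly,0)$. The first coordinate, multiplied by $\delta^{-L}$, therefore separates the data.

One additional unit in each layer carries the constant $1$. The hidden widths satisfy $n_1\le Cm(mK)^{k-1}$ and $n_l\le Cm$ for $l>1$. Apart from the final factor $\delta^{-L}$, all weights have absolute value at most $2$, and an $n_l\times n_{l-1}$ matrix with such entries has norm at most $2n_l^\beta n_{l-1}^\alpha$. Each hidden width thus enters the cost with exponent $\nu$, and

$$M_d\le C_d\,\delta^{-L}\big(m^LK^{(L+1-d)_+}\big)^\nu .\tag{5}$$

For $d>L+1$, the same bound follows by adding layers as in Sec. 2.1.

### 2.5 Critical cells

A separating function must vanish, and be steep, in every cell of level $L$. We now limit how often a function can do this among the children of one cell.

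For a continuous piecewise affine function $g$ on a cell $Q$, put

$$\Lambda_Q(g)=\operatorname{Lip}_Q(g)^\theta,\qquad N_Q(g)=\sup_\Gamma\frac{T(g\circ\Gamma)}{T(\Gamma)},$$

where $\Gamma$ ranges over nonconstant polygons in $Q$. For $\theta=1$ and straight lines, the numerator is the second-order total variation familiar from the univariate theory [5, 8].

Both $\Lambda_Q$ and $N_Q$ are subadditive in $g$. Both are multiplied by $|t|^\theta$ when $g$ is multiplied by $t$, and they scale in the same way under dilations of the plane. Straight segments show that $\Lambda_Q\le N_Q$, and equality holds for affine functions. Finally (Appendix B),

$$N_Q(\sigma\circ g)\le7N_Q(g).\tag{6}$$

Call a cell *critical* for $g$ if it contains a zero of $g$.

**Theorem 2.2.** *Let $g=\ell+e$ on a cell $Q$, with $\ell$ affine and $e$ continuous piecewise affine. Then*

$$\sum_{Q'}\Lambda_{Q'}(g)\le C\Big(\frac mK\,\Lambda_Q(g)+m\,N_Q(e)\Big),\tag{7}$$

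*where the sum is over the children of $Q$ that are critical for $g$.*

We work in grid units, and begin by proving the cruder bound

$$\sum_{Q'}\Lambda_{Q'}(g)\le Cm\,N_Q(g).\tag{8}$$

In each critical child $Q'$, choose an interior point near which $g$ is affine with gradient of length $a_{Q'}=\operatorname{Lip}_{Q'}(g)$. At this point $|g|\le3\rho\,a_{Q'}$. Call the child *horizontal* if $|\partial_1g|\ge a_{Q'}/\sqrt2$ there, and *vertical* otherwise. Choose arbitrary points in the noncritical children.

Fix a row and take the polygon $\Gamma$ from (G3). Consider two successive horizontal critical children in this row, and let $a$ be the larger of their Lipschitz constants. On the time interval between their chosen points, the mean slope of $g\circ\Gamma$ has absolute value at most $6\rho a\le a/4$. At one end of the interval, the slope has absolute value at least $(1/\sqrt2-1/8)a\ge a/2$. Two slopes in the interval therefore differ by at least $a/4$, so $a^\theta$ is at most four times the sum of the jump terms in its interior.

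These intervals have disjoint interiors, and the first horizontal critical child contributes at most $\Lambda_Q(g)$. The horizontal critical children of the row thus contribute at most

$$\Lambda_Q(g)+4T(g\circ\Gamma)\le CN_Q(g).$$

Columns handle the vertical children in the same way. Summing over the $m$ rows and $m$ columns gives Eq. (8).

Now put $b=N_Q(e)$. If $|\nabla\ell|^\theta\le4b$, then $N_Q(g)\le5b$, and Eq. (8) proves the theorem.

Otherwise, normalize $g$ so that $|\nabla\ell|=1$. Then $b<1/4$ and $\operatorname{Lip}_Q(e)\le1/4$. Choose orthonormal coordinates $(t,y)$ in which $\ell=y+\text{const}$. Take one zero of $g$ in each critical child, and let $Z$ be their number. Any two of these zeros satisfy $|\Delta y|\le|\Delta z|/4$, and hence $|\Delta t|\ge|\Delta z|/2$. We may therefore join them in order of increasing $t$ by a polygon $\Gamma(t)=(t,\psi(t))$ in $Q$. (If $Z\le2$, Eq. (9) below is immediate.)

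Let $J$ be the sum of the jump terms of $\psi$, so that $T(\Gamma)\le2+J$. Between successive zeros, the slope of $\psi$ is minus the mean slope of $e\circ\Gamma$. Each jump term of $\psi$ is therefore bounded by the sum of the jump terms of $e\circ\Gamma$ in the interior of the union of the two adjacent intervals. Each of those is counted at most twice. Consequently

$$J\le2T(e\circ\Gamma)\le2b(2+J),$$

which gives $J\le8b$.

Suppose three successive zeros lie in one block. The change in the slope of $\psi$ is the determinant of the two velocities of $\Gamma$, both of length at least one. By (G2), this triple contributes at least $(\tau/8)^\theta\ge1/(8m)$ to $J$. There are thus at most $64mb$ such triples.

By (G1), a step between different blocks increases $t$ by at least $K/2$. The diameter of $Q$ is less than $12m$, so there are at most $24m/K$ such steps. Each belongs to at most two successive triples. Altogether,

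$$Z\le2+48m/K+64mb.\tag{9}$$

Every child has $\Lambda_{Q'}(g)\le5/4$. Undoing the normalization bounds the left-hand side of Eq. (7) by $C\big((m/K)|\nabla\ell|^\theta+mb\big)$. Since $|\nabla\ell|^\theta\le\Lambda_Q(g)+b$, the proof is complete.

### 2.6 The cost at every depth

In this subsection we allow arbitrary biases and skip connections. The units lie in layers $1,\dots,d$, and an edge may lead from an input or a layer to any later layer. The definition of $\Phi$ and the first inequality of Eq. (4) are unchanged. A path meets each layer at most once, so

$$\sum_{v\text{ in layer }l}\Pi(o,v)\,\Pi(v,u)\le\Pi(o,u).\tag{10}$$

Fix a cell $Q$, and call a unit $v$ critical if $Q$ is critical for $g_v$. Define

$$A_l(Q)=\sum_v\Pi(o,v)\,\Lambda_Q(g_v),\qquad B_l(Q)=\sum_v\Pi(o,v)\,N_Q(g_v).$$

Both sums run over the critical units in layers $1,\dots,l$, and $A_0=B_0=0$.

A noncritical hidden unit $u$ outputs either $g_u$ or $0$ throughout $Q$. Substituting these outputs repeatedly, we can write on $Q$

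$$g_v=\ell_v+e_v,\qquad e_v=\sum_u c_{vu}\,\sigma(g_u),$$

where $\ell_v$ is affine and $u$ ranges over the critical units of earlier layers. Each $c_{vu}$ is a sum of weight products over some of the paths from $u$ to $v$, so $|c_{vu}|^\theta\le\Pi(v,u)$. Eqs. (6) and (10) give

$$\sum_{v\text{ in layer }l}\Pi(o,v)\,N_Q(e_v)\le7B_{l-1}(Q).\tag{11}$$

Moreover,

$$N_Q(g_v)\le\Lambda_Q(\ell_v)+N_Q(e_v)\le\Lambda_Q(g_v)+2N_Q(e_v).$$

Hence $B_l\le A_l+15B_{l-1}$. Since $A_l$ is nondecreasing in $l$, it follows that $B_l\le16^lA_l$.

A unit that is critical on a child is also critical on its parent. Apply Theorem 2.2 to every critical unit of $Q$ in layers $1,\dots,l$, multiply by $\Pi(o,v)$, and sum. With Eq. (11), this yields

$$\sum_{Q'\text{ child of }Q}A_l(Q')\le C_d\,m\Big(\frac{A_l(Q)}K+A_{l-1}(Q)\Big).\tag{12}$$

In words, descending one level either loses a factor $K$ or uses up a layer.

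Let $a_{l,k}=m^{-k}\sum_QA_l(Q)$, where $Q$ ranges over the cells of level $k$. Eqs. (4), (10) and (12) give

$$a_{0,k}=0,\qquad a_{l,0}\le d\,\Phi,\qquad a_{l,k+1}\le C_d\,(a_{l,k}/K+a_{l-1,k}).$$

Induction on $k$ then shows that, for $1\le l\le d$,

$$a_{l,k}\le d\,\Phi\,(2C_d)^k\,K^{-(k+1-l)_+}.$$

Suppose that the network separates $X_{L,K}$. In each of the $m^{2L}$ cells of level $L$, its output has a zero and has Lipschitz constant at least $\delta^{-L}$. Thus $a_{d,L}\ge m^L\delta^{-L\theta}$, and

$$\Phi^\nu\ge c_{d,L}\,\delta^{-L}\big(m^LK^{(L+1-d)_+}\big)^\nu.\tag{13}$$

Combining Theorem 2.1 with Eqs. (5) and (13), we obtain our main result.

**Theorem 2.3.** *Let $\nu=1/p+1/q\ge1$. For all $d\ge2$, $L\ge1$ and $K\ge K_0$, the least cost of separating $X_{L,K}$ at depth $d$ satisfies*

$$c_{d,L}\ \le\ \frac{M_d}{\delta^{-L}\,K^{\nu\,(8L+(L+1-d)_+)}}\ \le\ C_{d,L}.$$

*In particular, simultaneously for all $2\le d\le L$,*

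$$c_L\,n^{\nu/(16L)}\ \le\ \frac{M_d}{M_{d+1}}\ \le\ C_L\,n^{\nu/(16L)}.$$

*The lower bound on the cost also holds for $\Phi^\nu$ in networks with skip connections and unpenalized biases.*

The order $1/L$ of the exponent is the best possible for a gain that occurs at all these depths. To check this, take any $n$ points in $Q_0$ with both labels present, and let $\Delta$ be the smallest distance between opposite labels. Eq. (4) gives $M_d\ge1/\Delta$ at every depth. By a union bound over pairs, some projection onto a line shrinks no pairwise distance by more than a factor $n^2$. Linear interpolation along that line uses $n+1$ units, with output weights at most $Cn^2/\Delta$. Hence $M_2\le Cn^{2+\nu}/\Delta$, and the product of all the successive gains is at most $Cn^4$.

### 2.7 The function spaces are strictly nested

The data sets above change with $K$. We now combine them into fixed functions.

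**Theorem 2.4.** *Let $1/p+1/q\ge1$ and $D=2$.*

*(a) For every $d\ge2$ there is $f\in\mathcal F_{d+1}$ such that, for all sufficiently small $\epsilon$, every network of depth $d$ with $\|f_W-f\|_\infty\le\epsilon$ has*

$$\gamma(W)\ge\epsilon^{-1/(30d)}.$$

*In particular, $\mathcal F_d\subsetneq\mathcal F_{d+1}$.*

*(b) There is a function that is a uniform limit of networks of bounded cost and growing depth, but belongs to no $\mathcal F_d$.*

Both parts use the same building block. For $j\ge2$, let $Q^{(j)}$ be the square with center $z_j=(2^{-j},2^{-j})$ and half-side $s_j=2^{-j}/4$. These squares have disjoint projections on both axes.

Let $f^*$ be the separating network of depth $L+1$ from Sec. 2.4, regarded as a function on $\mathbb R^2$. It vanishes when both coordinates lie outside $[-1,1]$, because the first fold sends such points to $0$ and the later folds fix $0$. Let $M$ be three times the bound in Eq. (5) for $d=L+1$, and put

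$$h_j(x)=\frac{s_j}{M}\,f^*\Big(\frac{x-z_j}{s_j}\Big).$$

By homogeneity, $Mh_j$ is computed by feeding $(x-z_j,s_j)$ to the network in place of $(x,1)$. This multiplies the norm of the first layer by at most $3$, so $h_j$ has cost at most $1$. It vanishes on every other square $Q^{(j')}$, and Eq. (4) then gives $|h_j|\le6$ on $Q_0$. Since $\delta=K^{-8\nu-9}/4$, we also have $M\le C_LK^{25\nu L}$.

Let $t>0$. Suppose that a network $g$ of depth at most $L$ is within $ts_j/(2M)$ of $a+th_j$ on $Q^{(j)}$, for some constant $a$. Then

$$z\mapsto\frac{2M}{ts_j}\big(g(z_j+s_jz)-a\big)$$

separates $X_{L,K}$, and its value of $\Phi^\nu$ is $2M/t$ times that of $g$. Eq. (13) and Theorem 2.1 imply that the cost of $g$ is at least

$$c_L\,t\,K^\nu.\tag{14}$$

For (a), build $h_j$ with $L=d$ and $K=2^j$, for all large $j$. Let

$$f=\sum_jt_jh_j,\qquad t_j=j^{-2(d+1)}.$$

The series converges uniformly. Each term is computed by a network whose $d+1$ layer norms are at most $j^{-2}$. When these networks are placed in parallel, the triangle inequality bounds every layer norm by $\sum_jj^{-2}$. Thus $f\in\mathcal F_{d+1}$, and $f=t_jh_j$ on $Q^{(j)}$.

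Given a small $\epsilon$, choose the largest $j$ for which $K=2^j$ satisfies $K^{-27\nu d}\ge\epsilon$. For large $j$ we have $K^{-27\nu d}\le t_js_j/(2M)$, so Eq. (14) applies. Also $K\ge\frac12\epsilon^{-1/(27\nu d)}$, while $1/t_j$ is at most a power of $\log(1/\epsilon)$. The cost is therefore at least $\epsilon^{-1/(30d)}$ for sufficiently small $\epsilon$.

For (b), build $h_j$ with $L=j$ and set $t_j=4^{-j(j+1)}$. Choose its parameter $K$ so large that the bound in Eq. (14), with $t=t_j$, exceeds $j$. Then

$$f=1+\sum_{j\ge2}t_jh_j$$

has $\gamma_d(f)\ge j$ for every $j\ge d$, so it belongs to no $\mathcal F_d$.

To compute a partial sum of this series, start from the constant input a chain of single units joined by weights $1$. Realize $t_jh_j$ with layer norms at most $4^{-j}$, and add its output to the chain at layer $j+1$. The chain stays positive on $Q_0$ because $6\sum_jt_j<1$. The norm of layer $l$ is at most $1+\sum_{j\ge\max(2,l-1)}4^{-j}$. Every partial sum therefore has cost at most $\exp\big(\sum_{j\ge2}(j+1)4^{-j}\big)$, which finishes the proof.

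### 2.8 Limit cases

We now go through the main choices of parameters and those left aside above.

- **$(\alpha,\beta)=(1/2,1/2)$.** This is weight decay. Our constructions use no biases beyond the constant input, and our lower bounds allow free biases. The spaces of bounded weight decay are therefore strictly nested whether or not biases are penalized.

- **$(\alpha,\beta)=(1,0)$.** Here there is only action entropy, and the cost corresponds to the $\ell_1$ path norm [2] that underlies the spaces of [7, 8]. The data set depends on $(\alpha,\beta)$ only through $\nu$, and the lower bounds hold for $\Phi$. So a function of bounded weight decay at depth $d+1$ can have infinite path norm at depth $d$, even with skip connections.

- **$\alpha+\beta<1$.** As in the replication argument of [2], replace each unit of one hidden layer by $k$ copies and divide their outgoing weights by $k$. The function is unchanged, and the cost is multiplied by $k^{\alpha+\beta-1}\to0$. By universal approximation, every continuous function has cost zero at every depth.

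- **$D>2$, $\alpha+\beta\ge1$.** Extend the functions of Theorem 2.4 so that they ignore the additional coordinates. Setting these coordinates to zero in an approximating network does not increase its cost, so the theorem continues to hold.

- **$D=1$, $\alpha+\beta\ge1$.** Here depth saturates, as shown for the path norm in [8]. Appendix B and induction over layers give $T(f_W)\le7^{d-1}\Phi$. Treating the constant input as a second coordinate in Eq. (4) gives $|f_W|\le C\gamma(W)$. Hence
$$f_W(x)=c_0\,\sigma(1)+\sum_{j\ge1}c_j\,\sigma(x-t_j),\qquad|t_j|\le1,\qquad\sum_{j\ge0}|c_j|^\theta\le C_d\,\gamma(W)^\theta .$$
Assign the factor $|c_j|^{\theta\beta}$ to the incoming weights of unit $j$ and the factor $|c_j|^{\theta\alpha}$ to its outgoing weight. The resulting network has depth two and cost at most $C(\sum_j|c_j|^\theta)^\nu\le C_d\,\gamma(W)$. Thus $\mathcal F_d=\mathcal F_2$.

Together with Theorem 2.4, these cases give a complete classification.

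**Theorem 2.5.** *Let $p,q\in[1,\infty]$. If $D\ge2$ and $1/p+1/q\ge1$, then*

$$\mathcal F_2\subsetneq\mathcal F_3\subsetneq\mathcal F_4\subsetneq\cdots.$$

*In every other case, all these spaces are equal.*

## 3 Discussion

Measuring networks by their weights removes some familiar advantages of depth, and on the line it leaves only constant factors. We have shown that this is special to one dimension. In the plane, for every nondegenerate group norm, each new layer admits functions that no shallower network of bounded cost can approximate arbitrarily well, whatever its width.

The action-state entropy formulation lets one proof cover all these norms. Once the information between layers is set aside, the two entropy weights enter only through their sum. The condition $\alpha+\beta\ge1$ is exactly what makes the resulting path weights subadditive. The rest of the argument is geometric: to vanish along a bent row, a unit needs nonlinear input from an earlier layer, and the data repeat this demand at every scale.

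The result has limits. The separations are polynomial in the sample size or the inverse accuracy, and the constants depend on depth. They are not superpolynomial separations for well-conditioned functions in high dimension, where barriers from circuit complexity remain [19]. Theorem 2.3 gives any finite number of large successive drops for one data set, and Theorem 2.4(b) gives one function for which no depth suffices. We do not decide whether the exact cost of a single function can be finite and decrease strictly at infinitely many depths. By Eq. (4), its total decrease would be a bounded factor. Finally, we have only used that the information term in Eq. (3) is nonnegative. Lower bounds on that term could show how the spaces of weight decay differ from those of the path norm at the same depth.

## References

[1] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 1998.

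[2] B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

[3] N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[4] A. R. Barron and J. M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

[5] P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.

[6] G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

[7] W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. arXiv:2007.15623, 2020.

[8] J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

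[9] G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

[10] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[11] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[12] R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

[13] I. Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. Preprint, 2026 (cited from memory).

[14] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. Preprint, 2026 (cited from memory).

[15] S. Parkinson, G. Ongie, R. Willett, O. Shamir and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. *COLT*, 2024.

[16] D. Grytskyy, J. Ramírez-Ruiz and R. Moreno-Bote. A general Markov decision process formalism for action-state entropy-regularized reward maximization. arXiv:2302.01098, 2023.

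[17] G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[18] R. Impagliazzo, R. Paturi and M. E. Saks. Size-depth tradeoffs for threshold circuits. *SIAM Journal on Computing*, 1997.

[19] G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

## A Geometry of the cells

**Projections and blocks (G1).** The first coordinate of $\omega_{ij}$ is determined by $(i,\bar j)$, and the second by $(j,\bar i)$. Successive indices $i$, and successive values $\eta_j$, differ by at least $1$. Since $\tau K^2$ is small, each coordinate takes $mK$ values, any two of which differ by at least $\tau>2\rho$. Index pairs in different blocks differ by at least $K+1$ in some coordinate. The distortions and the size of the children reduce this difference by at most $(\lambda+\tau)K^2+2\rho<1$.

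**Angles (G2).** For triples of numbers, write

$$[u,v]=(u_2-u_1)(v_3-v_2)-(u_3-u_2)(v_2-v_1).$$

This form is bilinear and antisymmetric, and it vanishes when either triple is constant. With squares taken entrywise,

$$[u,u^2]=(u_2-u_1)(u_3-u_2)(u_3-u_1).$$

Let $u$ and $v$ be the triples of residues $\bar i$ and $\bar j$ of three children in one block. The determinant for their centers is

$$\mathcal D=[u,v]+\lambda[u,v^2]+\tau[u,u^2]-\tau[v,v^2]+\tau^2[v^2,u^2].$$

Let $l_1$ and $l_2$ be the distances between successive centers. Both lie in $[1/2,2K]$. We claim that $|\mathcal D|\ge\tau l_1l_2/4$.

If $v$ is constant, then $\mathcal D=\tau[u,u^2]$, while $l_1\le2|u_2-u_1|$, $l_2\le2|u_3-u_2|$ and $|u_3-u_1|\ge1$. The claim follows. The case of constant $u$ is the same.

Suppose neither is constant. The terms containing $\tau$ sum to at most $3K^{-5}$ in absolute value, and $|\lambda[u,v^2]|\le2/K$.

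- If the integer $[u,v]$ is nonzero, then $|\mathcal D|\ge1/2$.
- If $[u,v]=0$, the three distinct index points lie on a line parallel to neither axis. The entries of $v$ are then distinct, and $u=\kappa v+\kappa'$ with $\kappa\ne0$. So $[u,v^2]=\kappa[v,v^2]$ is a nonzero integer, and $|\mathcal D|\ge\lambda-3K^{-5}\ge\lambda/2$.

In both cases $|\mathcal D|\ge\tau K^2\ge\tau l_1l_2/4$, as claimed.

Moving the points within their children changes each of the two unit directions by at most $C\rho=C\tau/K$. For large $K$, the determinant of the unit directions remains at least $\tau/8$ in absolute value.

**Rows and columns (G3).** For a row, visit the point chosen in child $(i,j)$ at time $i$. For a column, visit it at time $\eta_j$. Interpolate linearly between visits.

Up to an error $C\rho$, the velocity has component $1$ along the row or column. Up to the same error, its transverse component between residues $a$ and $a+1$ of a run is

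$$\tau(2a+1)\quad\text{for a row},\qquad\frac{\tau(2a+1)}{1+\lambda(2a+1)}\quad\text{for a column}.$$

Between runs, the transverse component has absolute value at most $C\tau K$. All velocities are therefore within $C\tau K\le1/8$ of the required axis vector.

The map $t\mapsto t/(1+\lambda t)$ is $1$-Lipschitz for $t\ge0$. So the velocity changes by at most $C\tau$ inside a run, and by at most $C\tau K$ at the $2m/K$ ends of runs. Since $m\tau^\theta=1$ and $\theta\le1$,

$$T(\Gamma)\le C\Big(1+m\tau^\theta+\frac mK(\tau K)^\theta\Big)\le3C .$$

## B Variation under the ReLU

We show that $T(\sigma\circ u)\le7T(u)$ for every real-valued polygon $u$. Taking $u=g\circ\Gamma$ then gives Eq. (6).

The set $\{u>0\}$ has finitely many components $E$, and $\sigma\circ u=\sum_Eu\mathbf 1_E$, where each summand is a polygon. Let $J_E$ be the sum of the jump terms of $u$ in the interior of $E$. Let $\kappa$ and $\kappa'$ be the first and last slopes of $u$ on $E$. Then

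$$T(u\mathbf 1_E)\le J_E+|\kappa|^\theta+|\kappa'|^\theta .$$

If $u$ vanishes at both ends of $E$, then $\kappa>0>\kappa'$. Each of the last two terms is at most $|\kappa-\kappa'|^\theta\le J_E$, so $T(u\mathbf 1_E)\le3J_E$.

Any other component contains an endpoint of the domain, so there are at most two of them. For these, each of the last two terms is at most $T(u)$. By subadditivity,

$$T(\sigma\circ u)\le3\sum_EJ_E+4T(u)\le7T(u).$$
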